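# Hölder estimates for trajectories of controlled diffusions and a threshold in Soner's condition for HJB equations with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled diffusion with bounded coefficients, measurable in $t$ and Lipschitz in $x$, whose drift–diffusion pairs form convex sets. The state is confined to a compact set defined by finitely many smooth inequalities. Given a Lipschitz inward feedback without normal noise, we construct neighboring interior trajectories from interior initial states, with Hölder estimates, provided that $\rho>\sqrt{2\nu}\,\Lambda S$. Here $\rho$ measures the inward drift, $S$ the controlled tangential noise, $\Lambda$ the variation of the normal noise along the boundary, and $\nu$ is the number of active constraints. The tangential noise may have any rank. For Bolza problems with Lipschitz costs and the usual convexity, the open and the closed constraint then give the same value function in the interior. If the data are also uniformly continuous, this function is, in the interior, the unique solution of the constrained Hamilton–Jacobi–Bellman equation. A threshold is necessary: for smooth boundaries, $\sqrt2$ cannot be replaced by a dimension-free constant smaller than $1$.

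**Mathematics Subject Classification.** 93E20, 49L25, 34A60, 35K65, 60H10.

**Keywords.** Controlled diffusion, State constraints, Neighboring feasible trajectories, Hamilton–Jacobi–Bellman equation.

## 1. Introduction

This paper concerns the controlled diffusion

$$dX=b(t,X,u)\,dt+\sigma(t,X,u)\,dW,\tag{SDE}$$

subject to the state constraint

$$X(t)\in\Omega\quad\text{for all }t\in[t_0,T],\text{ almost surely}.\tag{1.1}$$

A solution of (SDE) is called a *trajectory*. It is *feasible* if it satisfies (1.1), and *interior* if it satisfies (1.1) with $\operatorname{Int}\Omega$ in place of $\Omega$. We study two questions.

**Q:** Let $X^*$ be feasible and let $x_0\in\operatorname{Int}\Omega$ be close to $X^*(t_0)$. Is there an interior trajectory from $x_0$, driven by the same Brownian motion, that stays close to $X^*$?

**Q′:** Does this remain true if $X^*$ violates the constraint by a small amount?

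For $\sigma=0$ the basic hypothesis is Soner's inward pointing condition [16]. It gives linear estimates for smooth boundaries [12]. With corners and irregular dependence on time, uniform linear estimates can fail [5]. Facchi and Hoehener [11] nevertheless answered **Q** in that setting, with Hölder estimates, and deduced a uniqueness theorem for the Hamilton–Jacobi–Bellman (HJB) equation. They take a convex combination of the reference trajectory with an inward one, and never shift time.

For a diffusion and $\Omega=\{\phi\ge0\}$, the natural form of Soner's condition asks for a feedback whose diffusion matrix $\bar\sigma$ and generator $\bar{\mathcal L}$ satisfy

$$\bar\sigma^{T}\nabla\phi=0,\qquad \bar{\mathcal L}\phi>0\qquad\text{on }\partial\Omega.\tag{1.2}$$

The study of such problems goes back to Katsoulakis [14]. The usual hypothesis, as in Ishii and Loreti [13], Bouchard and Nutz [7] and Rokhlin [15], is much stronger than (1.2): the inward control must switch off all the noise at the boundary. Barles and Burdeau [2] treat uncontrolled diffusion coefficients. Barles and Rouy [3] treat controlled ones under additional structural hypotheses at the boundary, and Chaumont [8] considers some nonsmooth domains. The papers [4, 6] deal with the complementary regime, in which controls without normal noise have no inward drift. These works rely on viscosity methods and continuous coefficients.

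In the first part of this paper we answer **Q** and **Q′** when the set of pairs $(b,\sigma)$ is convex and a quantitative form of (1.2) holds for a Lipschitz feedback. The data need only be measurable in time, and the noise need not vanish at the boundary.

Call a control *tangential* at a boundary point if its normal noise $\sigma^T\nabla\phi$ vanishes there. Over such controls, let $S$ bound $|\bar\sigma-\sigma|$, and let $\Lambda$ bound the derivative of the normal noise along the boundary. Let $\rho$ be the inward drift in (1.2), reduced by a curvature term that vanishes for concave $\phi$. Our condition is

$$\rho>\sqrt2\,\Lambda S.\tag{1.3}$$

At a corner where $\nu$ constraints are active, $\sqrt2$ becomes $\sqrt{2\nu}$. The estimates are of Hölder type, locally uniformly in the interior initial state. They are Lipschitz in that state when $\rho\ge60\sqrt\nu\,\Lambda S$.

A scaling argument explains the form of (1.3). Mixing in the feedback with weight $\lambda$ for a time $t$ moves the state inward by $\lambda\rho t$. It also displaces the state tangentially by about $\lambda S\sqrt t$. This displacement changes the normal noise, with an accumulated effect of about $\lambda\Lambda St$. Gain and error thus have the same order, whereas in [11] the error is negligible on short intervals. We keep the convex combination of [11], but raise its weight at stopping times. The main step is to find a Lyapunov function showing that the weight remains small with high probability.

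In the second part we consider a Bolza problem with Lipschitz costs and the usual convexity. We prove that feasible and interior trajectories give the same value at interior points. For uniformly continuous data we obtain an interior comparison principle for semicontinuous solutions of the HJB equation.

Finally, we show that a condition like (1.3) is needed. For each $n\ge4$ we give a smooth control-affine system in a smooth convex subset of $\mathbb R^n$, with $\Lambda=1$ and $S=\sqrt{n-1}$. For this system, interior uniqueness holds if $\rho>\sqrt{2(n-1)}$ and can fail if $\rho<\sqrt{n-3}$. The best dimension-free constant in (1.3) therefore lies in $[1,\sqrt2]$; we do not determine it. We also do not claim continuity up to the boundary, and our theorem does not contain those of [7, 13], which need neither convexity nor a threshold.

Section 2 fixes the notation and recalls two standard facts. Section 3 contains the neighboring feasible trajectories theorem, Sect. 4 its application to the HJB equation, and Sect. 5 the example.

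## 2. Preliminaries

### 2.1. Basic notations and definitions

The open ball with center $x$ and radius $r$ is $B(x,r)$. Matrices carry the Frobenius norm, and $r^\pm\doteq\max\{\pm r,0\}$. The letters $K$ and $c$ denote positive constants that depend only on the data and may change from line to line.

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $U$ be a compact metric space. A *control* is a progressively measurable $U$-valued process. We write

$$f\doteq(b,\sigma)\colon[0,T]\times\mathbb R^n\times U\to\mathbb R^n\times\mathbb R^{n\times m},\qquad \mathcal L^u\varphi\doteq\langle b,\nabla\varphi\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\varphi).$$

If $f$ is bounded, then for every trajectory, every stopping time $\tau$ and every $h\le1$,

$$\mathbb E\Big[\sup_{\tau\le t\le(\tau+h)\wedge T}|X(t)-X(\tau)|^2\,\Big|\,\mathcal F_\tau\Big]\le Kh.\tag{2.1}$$

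### 2.2. Some elements of viscosity theory

Given a running cost $L(t,x,u)$, set

$$H(t,x,p,A)\doteq\sup_{u\in U}\big\{-\langle b,p\rangle-\tfrac12\operatorname{tr}(\sigma\sigma^TA)-L\big\}$$

and consider the equation

$$-v_t+H(t,x,\nabla v,D^2v)=0.\tag{HJB}$$

We use the usual stability properties of viscosity solutions [9, Sects. 4 and 6] and the following known results. For (i) see [10, Chaps. 2 and 3] or [17], and for (ii) see [9, Sect. 8].

**Theorem 2.1.** *Let $f$ and $L$ be bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $(t,u)$.*

*(i) Let $g$ and $a\ge0$ be bounded and Lipschitz on $\mathbb R^n$. Then*

$$Y(t,x)\doteq\inf\mathbb E\Big[\int_t^Te^{-\int_t^sa(X)}L(s,X,u)\,ds+e^{-\int_t^Ta(X)}g(X(T))\Big],$$

*where the infimum is over all trajectories with $X(t)=x$, is a bounded continuous viscosity solution of $-Y_t+H(t,x,\nabla Y,D^2Y)+aY=0$ in $]0,T[\,\times\mathbb R^n$.*

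*(ii) Let $O$ be bounded and open. Let $w$ and $v$ be bounded on $]0,T]\times\overline O$, respectively upper and lower semicontinuous, and respectively a viscosity subsolution and supersolution of (HJB) in $]0,T[\,\times O$. If $w\le v$ for $t=T$ and for $x\in\partial O$, then $w\le v$.*

## 3. A neighboring feasible trajectories theorem

We make the following assumption on the constraint.

**(SC)** $\Omega=\{\phi\ge0\}$, where $\phi\doteq\min_{1\le i\le N}\phi_i$. The functions $\phi_i\in C^2(\mathbb R^n)$ and their first two derivatives are bounded and Lipschitz. The set $\{\phi\ge-1\}$ is bounded, $\operatorname{Int}\Omega=\{\phi>0\}\neq\emptyset$, and $\Omega=\overline{\operatorname{Int}\Omega}$.

For $z\in\partial\Omega$, let $\mathcal I(z)\doteq\{i\mid\phi_i(z)=0\}$ and let $\nu(z)$ be its cardinality. The dynamics satisfy the following.

**(A1)** $f$ is bounded, Borel measurable, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$.

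**(A2)** $f(t,x,U)$ is convex for all $(t,x)\in[0,T]\times\Omega$.

**(A3)** There is a Borel map $\bar u\colon[0,T]\times\mathbb R^n\to U$ such that $\bar f(t,x)=(\bar b,\bar\sigma)(t,x)\doteq f(t,x,\bar u(t,x))$ is Lipschitz in $x$, uniformly in $t$. With $\bar{\mathcal L}$ its generator, there is $M>0$ such that, for all $i$,

$$|\bar\sigma^T\nabla\phi_i|\le M\phi_i,\qquad\bar{\mathcal L}\phi_i\ge-M\phi_i\qquad\text{on }[0,T]\times\Omega.$$

Along a trajectory of this feedback, $\log\phi_i(X)$ has bounded diffusion coefficient and drift bounded from below. Such a trajectory is therefore interior if it starts in $\operatorname{Int}\Omega$.

To state the inward pointing condition, put

$$s_i(t,x,u)\doteq\sigma(t,x,u)^T\nabla\phi_i(x),\qquad\Delta(t,x,u)\doteq\bar\sigma(t,x)-\sigma(t,x,u).$$

**(A4)** For every $z\in\partial\Omega$ there are positive numbers $\rho,\Lambda,S,\delta$ with

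$$\rho>\sqrt{2\nu(z)}\,\Lambda S\tag{3.1}$$

such that, whenever $t\in[0,T]$, $i\in\mathcal I(z)$, $x,x'\in B(z,\delta)$ and $|s_i(t,x,u)|\le\delta$,

$$|\Delta(t,x,u)|\le S,\tag{3.2}$$

$$|s_i(t,x',u)-s_i(t,x,u)|\le\Lambda|x'-x|+\delta^{-1}|\phi_i(x')-\phi_i(x)|,\tag{3.3}$$

$$\bar{\mathcal L}\phi_i(t,x)-\tfrac12\big[\operatorname{tr}(\Delta^TD^2\phi_i\,\Delta)(t,x,u)\big]^+\ge\rho.\tag{3.4}$$

Our main result is the following.

**Theorem 3.1.** *Assume **(SC)** and **(A1)–(A4)**. There exist $K>0$ and $\beta\in\,]0,1]$ with the following property. Let $X^*$ be a trajectory on $[t_0,T]$ with control $u^*$ and initial state $x_0^*\in\Omega$. Let $\varepsilon\in\,]0,1]$ and*

$$\tau\doteq\inf\{t\ge t_0\mid\phi(X^*(t))<-\varepsilon\}\wedge T.$$

*Then for every $x_0\in\operatorname{Int}\Omega$ there is an interior trajectory $X$ on $[t_0,T]$, with $X(t_0)=x_0$, such that*

$$\mathbb E\sup_{t_0\le t\le\tau}|X(t)-X^*(t)|\le K\phi(x_0)^{-3}\big(|x_0-x_0^*|+\sqrt\varepsilon\big)^\beta.\tag{3.5}$$

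*The coefficients of $X$ are*

$$(1-\lambda(t))f(t,X,u^*)+\lambda(t)\bar f(t,X),\tag{3.6}$$

*where $\lambda$ is adapted, nondecreasing and $[0,1]$-valued, and $\mathbb E\sup_{t_0\le t<\tau}\lambda(t)$ is also bounded by the right-hand side of (3.5).*

*If (3.1) is strengthened to $\rho\ge60\sqrt{\nu(z)}\,\Lambda S$ for all $z$, one can take $\beta=1$.*

When $X^*$ is feasible, $\tau=T$ and $\varepsilon$ can be chosen arbitrarily small.

*Remark 3.1.* Suppose that $f$, $\bar f$ and $D_x\sigma$ are continuous and that $\nabla\phi_i(z)\ne0$ for $i\in\mathcal I(z)$. By compactness, **(A4)** then follows from the pointwise inequality

$$\min\Big(\bar{\mathcal L}\phi_i-\tfrac12\big[\operatorname{tr}(\Delta^TD^2\phi_i\Delta)\big]^+\Big)>\sqrt{2\nu(z)}\;\max\big\|D_xs_i|_{\nabla\phi_i^\perp}\big\|_{\rm op}\;\max|\Delta|.$$

Here everything is evaluated at $z$, and the extrema run over all $(i,t,u)$ with $i\in\mathcal I(z)$ and $s_i(t,z,u)=0$.

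The inequality reduces to $\bar{\mathcal L}\phi_i>0$ if all tangential controls have the same diffusion matrix, for instance if the noise is uncontrolled or the tangential control is unique. It also does so if the $\phi_i$ are concave and no control has normal noise on $\{\phi_i=0\}$.

The proof uses a function of $(X^*,X,\lambda)$ such that, at every state, either raising $\lambda$ does not increase it, or its drift is under control. We first merge the local constants of **(A4)** into one weight function.

**Lemma 3.2.** *There exist $\theta\in\,]0,1[$, $\delta_0>0$ and a smooth function $k>0$, constant outside a compact set, with the following property. Let $\operatorname{dist}(x,\partial\Omega)\le\delta_0$, and let $\nu$ be the cardinality of $I_x\doteq\{i\mid\phi_i(x)\le\delta_0\}$. Then there is $\rho\in[\delta_0,\delta_0^{-1}]$ such that, for $i\in I_x$, $|s_i(t,x,u)|\le\delta_0$ and $|x'-x|\le\delta_0$, inequality (3.4) holds and*

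$$2\nu k(x)|\Delta(t,x,u)|^2\le\theta\rho,$$

$$|s_i(t,x',u)-s_i(t,x,u)|\le\sqrt{\theta\rho k(x)}\,|x'-x|+\delta_0^{-1}|\phi_i(x')-\phi_i(x)|.$$

*Under the strengthened form of (3.1), $\theta\le1/40$.*

*Proof.* Reduce $\delta$ in **(A4)** so that $\phi_i>\delta$ on $B(z,\delta)$ for $i\notin\mathcal I(z)$. Cover $\partial\Omega$ by finitely many balls $B(z_j,\delta_j/2)$, with associated constants $\rho_j,\Lambda_j,S_j,\nu_j$. Set

$$\theta\doteq\max_j\frac{\sqrt{2\nu_j}\,\Lambda_jS_j}{\rho_j},\qquad k_j\doteq\frac{\Lambda_j}{\sqrt{2\nu_j}\,S_j}.$$

Then $2\nu_jk_jS_j^2\le\theta\rho_j$ and $\Lambda_j^2\le\theta\rho_jk_j$.

Take smooth $\chi_j\ge0$ supported in these balls, with $\sum\chi_j\le1$ and equality near $\partial\Omega$. Put $k\doteq\sum\chi_jk_j+1-\sum\chi_j$, and take $\delta_0$ small. Given $x$, let $\rho$ be the largest $\rho_j$, and $\Lambda$ the smallest $\Lambda_j$, among the indices with $\chi_j(x)>0$. For each of these indices we have $I_x\subset\mathcal I(z_j)$, and hence $2\nu k_j|\Delta|^2\le\theta\rho$ and $\Lambda^2\le\theta\rho k_j$. Multiply by $\chi_j(x)$ and sum. $\square$

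Consider the convex function

$$P(\xi)\doteq-3+\frac{2+\theta}{1+\xi}+\frac32\theta\xi+p\theta(9\xi+2),\qquad\xi\ge0.$$

We fix $p\in\,]0,2]$ and $0<\gamma<\mu_0<\mu_1<1$ such that

$$\beta\doteq p\gamma\le1,\qquad P<0\ \text{ on }[0,\bar\xi],\quad\text{where }\bar\xi\doteq\frac{1+\mu_1}{1-\mu_1}.\tag{3.7}$$

This is possible with $p$ and $\mu_1$ small, since for $p=0$ we have $P(0)=\theta-1$ and $P(1)=2\theta-2$. If $\theta\le1/40$, we take $p=2$, $\gamma=1/2$ and $\mu_1=3/5$. Then $\beta=1$, $\bar\xi=4$, $P(0)=-1+5\theta<0$ and $P(4)=-2.6+82.2\,\theta<0$.

Fix $\varepsilon\in\,]0,1]$. For $x^*,x\in\mathbb R^n$ and $\lambda\in\,]0,1]$, define

$$a_i\doteq\phi_i(x^*)+\varepsilon,\qquad y_i\doteq a_i+\frac{\phi_i(x)-\phi_i(x^*)}\lambda,\qquad Z\doteq\frac{x-x^*}\lambda,\qquad q\doteq k(x^*)|Z|^2.$$

Thus

$$\phi_i(x)+\varepsilon=(1-\lambda)a_i+\lambda y_i,\qquad|y_i-a_i|\le K\sqrt q.\tag{3.8}$$

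Call $(x^*,x,\lambda)$ *admissible* if $x\in\Omega$, $a_i\ge0$ and $y_i>0$ for all $i$. For such a state put

$$\psi\doteq\Big(\sum_iy_i^{-1}\Big)^{-1},\qquad\pi_i\doteq\frac\psi{y_i},\qquad\xi\doteq\frac q\psi,\qquad\alpha_i\doteq\frac{\pi_i^2a_i}\psi,$$

$$\alpha\doteq\sum_i\alpha_i,\qquad\mu\doteq\alpha+\frac{\xi-1}{\xi+1},\qquad\Theta\doteq3-\frac2{1+\xi}\in[1,3].$$

We have $\sum\pi_i=1$ and

$$\frac{\partial\psi}{\partial y_i}=\pi_i^2,\qquad\frac{\partial^2\psi}{\partial y_i\partial y_j}=\frac2\psi\big(\pi_i^2\pi_j^2-\delta_{ij}\pi_i^3\big).\tag{3.9}$$

The Lyapunov function is $e^{p\Psi}$, where $\eta>0$ is small and

$$\Psi\doteq\gamma\log\lambda+\Psi_0+\eta\Gamma,\qquad\Psi_0\doteq2\log(\psi+q)-3\log\psi,\qquad\Gamma\doteq\sum_i(1-e^{-\alpha_i}).$$

The term $\Gamma$ takes care of controls that are not tangential. Concave functions of the distance play a similar role in boundary test functions, see for instance [4]. No constant below depends on $\varepsilon$ or $\lambda$.

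**Lemma 3.3.** *Increasing $\lambda$, with $(x^*,x)$ fixed, preserves admissibility and does not decrease $\lambda\psi$. If $\eta$ is small, then $\partial_\lambda\Psi\le0$ at all admissible states with $\mu\ge\mu_0$.*

*Proof.* Let a prime denote $\lambda\partial_\lambda$. Then $y_i'=a_i-y_i$ and $q'=-2q$, and (3.9) gives $\psi'=\psi(\alpha-1)$. Hence $\lambda y_i$ and $\lambda\psi$ are nondecreasing in $\lambda$. Moreover,

$$\Psi_0'=-\Theta\alpha+\frac{1-\xi}{1+\xi}\le-\mu,\qquad\alpha_i'=\alpha_i\Big(1+\alpha-\frac{2a_i}{y_i}\Big)\le\alpha_i(\mu+2).$$

Since $re^{-r}\le1$, we obtain $\Psi'\le\gamma-\mu+\eta N(\mu+2)$. It suffices to take $\eta N\le(\mu_0-\gamma)/(\mu_0+2)$. $\square$

Now freeze $\lambda$, $t$ and $u$. Let $x^*$ move with coefficients $f(t,x^*,u)$, and $x$ with coefficients $(1-\lambda)f(t,x,u)+\lambda\bar f(t,x)$, both driven by $W$. For a function $G(x^*,x)$, write Itô's formula as

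$$dG=\mathcal AG\,dt+\langle\mathcal NG,dW\rangle.$$

**Lemma 3.4.** *If $\eta$ is small, there is $K$ such that $\mathcal Ae^{p\Psi}\le Ke^{p\Psi}$ for all $(t,u)$ and all admissible states with $\mu\le\mu_1$.*

*Proof.* **1.** The inequality $\mu\le\mu_1$ gives $\xi\le\bar\xi$ and $\alpha\le2$. By (3.8), $\psi\le y_i\le K+K\sqrt\psi$. Hence $\psi\le K$, and $|Z|\le K\sqrt\psi$.

The covariance matrix of $x$ is $(1-\lambda)\sigma\sigma^T+\lambda\bar\sigma\bar\sigma^T-\lambda(1-\lambda)\Delta\Delta^T$. Omitting the arguments $t$ and $u$, we therefore have

$$\mathcal Ny_i=\bar\sigma^T\nabla\phi_i(x)+\frac{1-\lambda}\lambda\big(s_i(x)-s_i(x^*)\big),\tag{3.10}$$

$$\mathcal Ay_i=\bar{\mathcal L}\phi_i(x)-\frac{1-\lambda}2\operatorname{tr}(\Delta^TD^2\phi_i\Delta)(x)+\frac{1-\lambda}\lambda\big(\mathcal L^u\phi_i(x)-\mathcal L^u\phi_i(x^*)\big).\tag{3.11}$$

The process $Z$ has bounded drift and diffusion matrix $\Delta(x^*)+O(|Z|)$. With $k$ and $\Delta$ evaluated at $x^*$, it follows that

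$$\mathcal Aq=k|\Delta|^2+O(\sqrt\psi),\qquad|\mathcal Nq|\le2\sqrt{kq}\,|\Delta|+K\psi.\tag{3.12}$$

By **(A3)** and (3.8), formulas (3.10) and (3.11) yield

$$|\mathcal Ay_i|\le K,\qquad|\mathcal Ny_i|\le K(y_i+\sqrt\psi).\tag{3.13}$$

Since $y_i\ge\psi$, the bound

$$|\mathcal AG|+|\mathcal NG|^2\le K/\psi\tag{3.14}$$

holds for $G=\log y_i$. It holds for $G=\log\psi$, which has bounded first and second derivatives in the variables $\log y_i$. By (3.12) it also holds for $G=\Psi_0$. In particular,

$$Q\doteq\mathcal A\Psi_0+\frac p2|\mathcal N\Psi_0|^2\le\frac K\psi.$$

**2.** Write $\alpha_i=c_ia_i$, where $c_i\doteq\psi/y_i^2\le1/\psi$. Put $\zeta_i\doteq c_is_i(x^*)$ and $|\zeta|^2\doteq\sum|\zeta_i|^2$. Estimate (3.14) applies to $\log c_i$, while $\mathcal Na_i=s_i(x^*)$ and $|\mathcal Aa_i|\le K$. Using $\alpha_i\le2$, we get

$$|\mathcal N\alpha_i-\zeta_i|\le K\psi^{-1/2},\qquad|\mathcal A\alpha_i|\le K\psi^{-1}+K|\zeta_i|\psi^{-1/2}.$$

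The second derivative of $1-e^{-r}$ is at most $-e^{-2}$ on $[0,2]$. Young's inequality then gives

$$\mathcal A\Gamma\le K\psi^{-1}-c|\zeta|^2,\qquad|\mathcal N\Gamma|^2\le K(\psi^{-1}+|\zeta|^2).$$

Thus there are constants $K_*,c_*>0$, independent of $\eta$, such that for all small $\eta$

$$\frac{\mathcal Ae^{p\Psi}}{pe^{p\Psi}}=\mathcal A\Psi+\frac p2|\mathcal N\Psi|^2\le Q+\frac{\eta K_*}\psi-c_*\eta|\zeta|^2.\tag{3.15}$$

We claim that there is $c_0>0$ with the following property: for every $R>0$ there is $\psi_R>0$ such that

$$\psi\le\psi_R\ \text{ and }\ |\zeta|^2\le R/\psi\quad\Longrightarrow\quad\psi Q\le-c_0.\tag{3.16}$$

The claim does not involve $\eta$, and it implies the lemma. Indeed, fix $\eta\le c_0/K_*$. Choose $R$ so large that the right-hand side of (3.15) is negative whenever $|\zeta|^2>R/\psi$. If $|\zeta|^2\le R/\psi$, that expression is nonpositive for $\psi\le\psi_R$, and at most $K/\psi_R$ otherwise.

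**3.** To prove (3.16), fix $R$ and assume $|\zeta|^2\le R/\psi$. The symbol $o(\cdot)$ refers to $\psi\to0$, uniformly in all other variables. Let

$$J\doteq\{i\mid\pi_i\ge\psi^{1/8}\}.$$

This set is nonempty for small $\psi$. For $i\in J$,

$$y_i\le\psi^{7/8},\qquad a_i\le2\psi^{3/4},\qquad|s_i(x^*)|^2=\psi^2\pi_i^{-4}|\zeta_i|^2\le R\sqrt\psi.\tag{3.17}$$

By (3.8), $0\le\phi_i(x)=o(\sqrt\psi)$ for these indices. Since $\Omega$ is compact, $x$ and $x^*$ are at distance $o(1)$ from $\partial\Omega$. For small $\psi$, Lemma 3.2 therefore applies at the point $x^*$, with $x'=x$, and $J\subset I_{x^*}$. Let $\rho$ and $\nu$ be the numbers it provides.

From (3.10), (3.11) and (3.17) we obtain

$$\mathcal Ay_i\ge\rho-o(1),\qquad|\mathcal Ny_i|\le\sqrt{\theta\rho q}+K(a_i+y_i)=\sqrt{\theta\rho q}+o(\sqrt\psi),\qquad i\in J.$$

Put $\omega\doteq\sum\pi_i^2$ and $h_i\doteq\pi_i\mathcal Ny_i/\sqrt\psi$. For $i\notin J$ we use (3.13) and $\pi_i=o(1)$. This gives

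$$\sum_i\pi_i^2\mathcal Ay_i\ge\rho\omega-o(1),\qquad|h_i|\le\pi_i\sqrt{\theta\rho\xi}+o(1)\quad\text{for all }i.\tag{3.18}$$

As $J$ has at most $\nu$ elements, $\omega\ge1/\nu-o(1)$. Lemma 3.2 and (3.12) then give

$$2\mathcal Aq\le\theta\rho\omega+o(1),\qquad|\mathcal Nq|^2/\psi\le2\theta\rho\omega\xi+o(1).\tag{3.19}$$

**4.** Set

$$\bar h\doteq\sum_i\pi_ih_i,\qquad\Sigma\doteq\sum_i\pi_i|h_i|^2-|\bar h|^2=\frac12\sum_{i\ne j}\pi_i\pi_j|h_i-h_j|^2.$$

By (3.9),

$$\mathcal N\psi=\sqrt\psi\,\bar h,\qquad\mathcal A\psi=\sum_i\pi_i^2\mathcal Ay_i-\Sigma.$$

For $i\ne j$ we have $(\pi_i+\pi_j)^2\le\pi_i+\pi_j$. Hence (3.18) implies

$$\Sigma\le\theta\rho\xi\sum_i\pi_i^2(1-\pi_i)+o(1),\qquad\Sigma+|\bar h|^2\le\theta\rho\xi\sum_i\pi_i^3+o(1).$$

Adding these inequalities,

$$2\Sigma+|\bar h|^2\le\theta\rho\omega\xi+o(1).\tag{3.20}$$

Apply Itô's formula to $\Psi_0$ and discard the nonpositive second order term of $2\log(\psi+q)$. Since $\Theta\le3$, estimates (3.18)–(3.20) give

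$$\psi\mathcal A\Psi_0\le-\Theta\mathcal A\psi+\frac{2\mathcal Aq}{1+\xi}+\frac32|\bar h|^2\le\rho\omega\Big(-\Theta+\frac\theta{1+\xi}+\frac32\theta\xi\Big)+o(1).$$

Likewise,

$$\frac\psi2|\mathcal N\Psi_0|^2\le\Theta^2|\bar h|^2+\frac{4|\mathcal Nq|^2}{\psi(1+\xi)^2}\le\theta\rho\omega(9\xi+2)+o(1).$$

Consequently $\psi Q\le\rho\omega P(\xi)+o(1)$. As $\rho\omega\ge\delta_0/N$, the claim (3.16) follows from (3.7). $\square$

*Proof of Theorem 3.1.* **1.** By **(A2)** and the measurable maximum theorem [1, Thm. 18.19], there is a Borel map $\hat u(t,x,u,\lambda)$ with

$$f(t,x,\hat u)=(1-\lambda)f(t,x,u)+\lambda\bar f(t,x)\qquad\text{for }x\in\Omega.$$

A process in $\Omega$ with coefficients (3.6) is therefore a trajectory, and it remains to choose $\lambda(\cdot)$.

Fix $\eta$ as in Lemmas 3.3 and 3.4. Let $l$ be a common Lipschitz constant of the $\phi_i$, and set

$$\lambda_0\doteq\sqrt\varepsilon+\frac{2l|x_0-x_0^*|}{\phi(x_0)}.$$

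If $\lambda_0\ge1$, take $\lambda\equiv1$. The estimates then hold because $\{\phi\ge-1\}$ is bounded.

Assume $\lambda_0<1$. At the state $(x_0^*,x_0,\lambda_0)$,

$$y_i=\phi_i(x_0)+\varepsilon+(\lambda_0^{-1}-1)\big(\phi_i(x_0)-\phi_i(x_0^*)\big)\ge\tfrac12\phi(x_0),\qquad q\le K\phi(x_0)^2.$$

This state is admissible, and the corresponding value $\Psi_{\rm in}$ of $\Psi$ satisfies

$$e^{\Psi_{\rm in}}\le K\lambda_0^\gamma/\phi(x_0).\tag{3.21}$$

**2.** Starting at time $t_0$ with $\lambda=\lambda_0$, we alternate two operations.

* *Adjustment.* At fixed time, raise $\lambda$ to the first value at which $\mu\le\mu_0$, or to $1$ if there is none. Stop if $\lambda=1$ or $\lambda\psi\le2\varepsilon$.
* *Motion.* Keep $\lambda$ fixed and solve the equation with coefficients (3.6). Stop as soon as $\lambda\psi=2\varepsilon$ or $t=\tau$. If $\mu$ reaches $\mu_1$ earlier, make a new adjustment.

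Each adjustment is a Borel function of the current state, and each motion is the strong solution of a Lipschitz equation. During a motion we have $a_i\ge0$ and $\lambda y_i\ge\lambda\psi\ge2\varepsilon$. By (3.8), $\phi_i(X)\ge\varepsilon$.

The state thus remains in the compact set of admissible states with $\lambda\ge\lambda_0$ and $\lambda\psi\ge2\varepsilon$. On this set $\mu$ is uniformly continuous. Every motion that ends in an adjustment increases $\mu$ by at least $\mu_1-\mu_0$, with $\lambda$ fixed. The paths of $(X^*,X)$ are uniformly continuous, since the coefficients are bounded. Hence there are almost surely finitely many adjustments.

The procedure therefore ends at a stopping time $\bar\tau\le\tau$, with $X(\bar\tau)\in\operatorname{Int}\Omega$. Denote the final values of $\lambda$ and $\Psi$ by $\lambda_{\rm fin}$ and $\Psi_{\rm fin}$. From time $\bar\tau$ on we put $\lambda=1$. By **(A3)**, the resulting trajectory is interior.

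**3.** By Lemma 3.3, adjustments do not increase $\Psi$. By Lemma 3.4, $e^{-Kt+p\Psi}$ is a bounded supermartingale during each motion. Optional stopping, Fatou's lemma and (3.21) give

$$\mathbb E\,e^{p\Psi_{\rm fin}}\le K\lambda_0^\beta\,\phi(x_0)^{-p}.\tag{3.22}$$

Let $E$ be the event that the final state satisfies $\lambda=1$ or $\lambda\psi\le2\varepsilon$. Put $\hat\lambda\doteq1$ on $E$ and $\hat\lambda\doteq\lambda_{\rm fin}$ elsewhere.

We always have $e^\Psi\ge\lambda^\gamma/\psi$. In the final state $\psi\le K$, because either $\mu\le\mu_1$ or $\lambda=1$. If $\lambda\psi\le2\varepsilon$, then

$$e^\Psi\ge\frac{\lambda^{1+\gamma}}{2\varepsilon}\ge\frac{\lambda_0^2}{2\varepsilon}\ge\frac12.$$

In all cases $\hat\lambda\le\hat\lambda^\beta\le Ke^{p\Psi_{\rm fin}}$.

Outside $E$ we have $\bar\tau=\tau$, and $|X-X^*|\le K\hat\lambda$ on $[t_0,\tau]$, because $Z$ is bounded during the motions. On $E$ the same inequality holds because both processes stay in $\{\phi\ge-1\}$ up to time $\tau$. Also $\lambda(t)\le\hat\lambda$ for $t<\tau$. Since $p+\beta\le3$, the theorem follows from (3.22). $\square$

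## 4. Semicontinuous solutions to second order Hamilton–Jacobi–Bellman equations with state constraints

For a trajectory with $X(t)=x$, consider the Bolza cost

$$\mathcal J(t,x,u)\doteq\mathbb E\Big[g(X(T))+\int_t^TL(s,X(s),u(s))\,ds\Big].$$

Let $V(t,x)$ be its infimum over feasible trajectories, and $V^\circ(t,x)$ its infimum over interior ones. For $\kappa\ge1$, let $V_\kappa$ be the infimum over all trajectories of the cost in which $L$ and $g$ are replaced by $L+\kappa\phi^-$ and $g+\kappa\phi^-$. We use the following assumptions.

**(H1)** $L$ has the properties required of $f$ in **(A1)**, and $g$ is bounded and Lipschitz on $\mathbb R^n$.

**(H2)** The set $\{(f(t,x,u),L(t,x,u)+r)\mid u\in U,\ r\ge0\}$ is convex for all $(t,x)\in[0,T]\times\Omega$.

**(H3)** $f$ and $L$ are uniformly continuous.

Under **(SC)**, **(A1)**, **(A3)** and **(H1)**, each $V_\kappa$ is continuous. Using the feedback $\bar u$ and (2.1), we also have

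$$V_\infty\doteq\sup_\kappa V_\kappa\le V\le V^\circ\le g+K\sqrt{T-t}\qquad\text{on }[0,T]\times\operatorname{Int}\Omega.\tag{4.1}$$

**Definition.** A *subsolution* is a bounded upper semicontinuous function $w$ on $]0,T]\times\operatorname{Int}\Omega$, with $w(T,\cdot)\le g$, that is a viscosity subsolution of (HJB) in $]0,T[\,\times\operatorname{Int}\Omega$.

A *supersolution* is a bounded lower semicontinuous function $v$ on $]0,T]\times\Omega$, with $v(T,\cdot)\ge g$, that satisfies the viscosity supersolution inequality at every point of $]0,T[\,\times\Omega$, local minima being taken relative to this set.

A *solution* is a bounded function on $]0,T]\times\Omega$ whose upper semicontinuous envelope is a subsolution and whose lower semicontinuous envelope is a supersolution.

**Theorem 4.1.** *Assume **(SC)**, **(A1)–(A4)**, **(H1)** and **(H2)**, and let $\beta$ be as in Theorem 3.1.*

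*(a) On $[0,T]\times\operatorname{Int}\Omega$ we have $V=V^\circ$, this function is continuous, and*

$$|V(t,x)-V(t,x')|\le\frac{K|x-x'|^\beta}{\min\{\phi(x),\phi(x')\}^3},\qquad0\le V(t,x)-V_\kappa(t,x)\le\frac{K\kappa^{-\beta/8}}{\phi(x)^3}.$$

*(b) If **(H3)** also holds, then every subsolution $w$ and every supersolution $v$ satisfy*

$$w\le V\le v\qquad\text{on }]0,T]\times\operatorname{Int}\Omega.$$

*A solution exists, and every solution coincides with $V$ on this set.*

*Proof.* Part (a) follows from (4.1) and Proposition 4.2 below; continuity follows from the locally uniform convergence of $V_\kappa$. Part (b) follows from the equality $V_\infty=V^\circ$ and Propositions 4.3 and 4.4. $\square$

**Proposition 4.2.** *Under the assumptions of Theorem 4.1(a), for all $x,x^*\in\operatorname{Int}\Omega$,*

$$V^\circ(t,x)\le V_\kappa(t,x^*)+K\phi(x)^{-3}\big(|x-x^*|+\kappa^{-1/8}\big)^\beta.$$

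*Proof.* Let $(X^*,u^*)$ start from $(t,x^*)$ and have penalized cost at most $V_\kappa(t,x^*)+1$. By (4.1), its expected penalty is at most $K$. Take $\varepsilon=\kappa^{-1/4}$ and define $\tau$ as in Theorem 3.1.

On $\{\tau<T\}$ we have $\phi(X^*(\tau))=-\varepsilon$. By (2.1), with conditional probability at least $1/2$, $\phi(X^*)\le-\varepsilon/2$ throughout $[\tau,(\tau+c\varepsilon^2)\wedge T]$. The running or the terminal penalty is then at least $c\kappa\varepsilon^3$. Hence $\mathbb P(\tau<T)\le K\kappa^{-1/4}$.

Let $X$ be the interior trajectory from $x$ given by Theorem 3.1. By **(H2)**, the selection $\hat u$ in its proof can be required to satisfy also

$$L(s,x,\hat u)\le(1-\lambda)L(s,x,u)+\lambda L(s,x,\bar u(s,x)).$$

Therefore

$$V^\circ(t,x)\le\mathcal J(t,x^*,u^*)+K\,\mathbb E\Big[\sup_{s\le\tau}|X-X^*|+\sup_{s<\tau}\lambda\Big]+K\,\mathbb P(\tau<T).$$

Apply Theorem 3.1, bound $\mathcal J$ by the penalized cost, and take the infimum over $u^*$. $\square$

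The next two propositions assume only **(SC)**, **(A1)**, **(A3)**, **(H1)** and **(H3)**. They follow standard penalization arguments, compare [7, 13, 14]. We give the proofs because they are also needed in Sect. 5.

**Proposition 4.3.** *The restriction of $V_\infty$ to $]0,T]\times\Omega$ is a solution, and it lies below every supersolution.*

*Proof.* By (4.1) and the continuity of $V_\kappa$, the lower semicontinuous function $V_\infty$ is bounded for $x\in\Omega$. By (2.1), it equals $+\infty$ for $x\notin\Omega$.

By Theorem 2.1(i), the $V_\kappa$ are viscosity supersolutions of (HJB) in the whole space. Their increasing limit satisfies the supersolution inequality wherever it is finite, which is the required property on $\Omega$. In $\operatorname{Int}\Omega$ the $V_\kappa$ solve (HJB), so the upper envelope of their supremum is a viscosity subsolution there. The terminal conditions follow from (4.1) and from $V_\infty(T,\cdot)=g$ on $\Omega$.

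Let $v$ be a supersolution and fix $\kappa$. Extend $v$ by $C(1+T-t)$ for $x\notin\Omega$. For large $C$, the extension is lower semicontinuous, is a viscosity supersolution of the equation with running cost $L+\kappa\phi^-$, and exceeds $V_\kappa$ outside $\Omega$. Theorem 2.1(ii), on a ball containing $\Omega$, gives $V_\kappa\le v$. $\square$

**Proposition 4.4.** *Every subsolution $w$ satisfies $w\le V^\circ$.*

*Proof.* Subtract a large constant $C$ from $L$ and $g$, and $C(1+T-t)$ from $w$. We may then assume $L\le0$, $g\le0$ and $w\le-1$.

Fix $r>0$ and let $O\doteq\{\phi>r\}$. Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $\{\phi\le2r\}$ and to $1$ on $\{\phi\ge3r\}$. Let $Y$ be the function of Theorem 2.1(i), with discount rate $a=\kappa(2r-\phi)^+$ and terminal cost $\chi g$. Since $Y\le0$, it is a viscosity supersolution of (HJB). Moreover, $Y(T,\cdot)\ge g$.

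Suppose $\phi(x)=r$. By (2.1), any trajectory from $(t,x)$ stays in $\{\phi\le3r/2\}$ on $[t,(t+h)\wedge T]$ with probability at least $1-Kh/r^2$. Thus

$$Y(t,x)\ge-K\big(h/r^2+h+e^{-\kappa rh/2}\big)\ge-1$$

if $h$ is chosen small and then $\kappa$ large. By Theorem 2.1(ii), $w\le Y$ on $]0,T]\times O$.

Consider an interior trajectory from $(t,x)$, with $x\in O$. Since the costs are nonpositive,

$$w(t,x)\le\mathbb E\Big[\mathbf 1_{\{\min_s\phi(X(s))\ge3r\}}\Big(g(X(T))+\int_t^TL\,ds\Big)\Big].$$

Letting $r\to0$ gives $w(t,x)\le\mathcal J(t,x,u)$. $\square$

## 5. Necessity of a threshold

Let $n\ge4$ and write $x=(z,h)\in\mathbb R^{n-1}\times\mathbb R$. Let $\Omega$ be a smooth compact convex set that coincides with $\{h\ge0\}$ in $B(0,4)$. Choose a smooth function $\phi$ satisfying **(SC)** with $N=1$, such that $\phi=h$ on $B(0,3)$ and $|\nabla\phi|=1$ on $\partial\Omega$.

We need two smooth cutoffs with values in $[0,1]$. The first, $\chi$, is radial, equals $1$ on $B(0,1)$ and is supported in $B(0,3)$. We choose it with $|(r\chi(r))'|\le1$, so that $x\mapsto\chi(x)x$ is $1$-Lipschitz. The second, $\vartheta(t)$, vanishes for $t\le1$ and equals $1$ for $t\ge2$.

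Let $W'$ and $W''$ be independent Brownian motions in $\mathbb R^{n-1}$. For $\rho>0$ and controls $(u,v)\in[0,1]\times\overline B(0,1)$, consider

$$dX=\big[\rho u\nabla\phi(X)+(1-\vartheta(t))v\big]dt+\vartheta(t)\chi(X)\begin{pmatrix}(u+h)\,dW'\\(1-u)\langle z,dW''\rangle\end{pmatrix}.\tag{5.1}$$

This system is smooth and affine in the control. It satisfies **(A1)–(A3)** with the constant feedback $(1,0)$, for which $\bar\sigma^T\nabla\phi=0$ and $\bar{\mathcal L}\phi=\rho|\nabla\phi|^2$.

The normal noise $s_1$ is $1$-Lipschitz in $x$. Moreover, $|\Delta|^2\le n-1+|s_1|^2$, and $D^2\phi=0$ wherever $\Delta\ne0$. Hence (3.2)–(3.4) hold at every boundary point with $\Lambda=1$, with $S$ arbitrarily close to $\sqrt{n-1}$, and with a drift constant arbitrarily close to $\rho$. In particular, **(A4)** holds if $\rho>\sqrt{2(n-1)}$.

**Theorem 5.1.** *Let $0<\rho<\sqrt{n-3}$. There exist $T,C_1>0$ such that, for system (5.1) with $g=0$ and $L=C_1|x|^2$ on $\Omega$, we have $V<V^\circ$ on a nonempty open subset of $]0,T[\,\times\operatorname{Int}\Omega$. Moreover, (HJB) has two solutions that differ on this subset.*

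Here $L$ is extended to a bounded Lipschitz function of $x$, so **(H1)–(H3)** hold. Since $(n-3)/(n-1)\to1$, Theorem 4.1 becomes false for $N=1$ if the constant $\sqrt2$ in (3.1) is replaced by any number smaller than $1$. The same is true of Theorem 3.1, from which it was deduced.

The origin is an equilibrium for the control $(0,0)$. The next lemma, which reflects the transience of Brownian motion in dimension at least three, prevents interior trajectories from staying near it.

**Lemma 5.2.** *Let $\rho^2<n-3$. There are $C_0>0$ and a continuous function $\Phi\colon\{|x|\le1,\ h>0\}\to[0,C_0]$, smooth for $z\ne0$, such that $\mathcal L^{(u,v)}\Phi\le-1$ for $z\ne0$, $t\ge2$ and all controls. No smooth function touches $-\Phi$ from above at a point with $z=0$ and $0<h<1$.*

*Proof.* Choose $p\in\,]0,1[$ small and $a>0$ large, so that

$$\rho^2<A_1A_2,\qquad A_1\doteq(1-p)\frac{4a^2}{1+4a^2},\qquad A_2\doteq n-3-p.$$

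Put

$$j\doteq u+h,\qquad\tilde h\doteq h+a|z|^2,\qquad r\doteq\tilde h/|z|,\qquad y\doteq j/|z|,$$

and write $\mathcal L$ for the generator. For every real $s$,

$$\mathcal L|z|^s=\tfrac12s(s+n-3)j^2|z|^{s-2}.$$

The process $\tilde h$ has drift $\rho u+a(n-1)j^2$ and variance rate

$$\big((1-u)^2+4a^2j^2\big)|z|^2\ge\frac{4a^2}{1+4a^2}|z|^2.$$

The covariation of $\tilde h^p$ and $|z|^{-p}$ is nonpositive. Since $u\le j$, we obtain

$$\frac{\mathcal Lr^p}{p\,r^p}\le\frac{a(n-1)j^2}{\tilde h}+\frac{\rho y}r-\frac{A_1}{2r^2}-\frac{A_2y^2}2.\tag{5.2}$$

The last three terms form a negative definite quadratic form in $(r^{-1},y)$. Also $r^p/\tilde h\le a^{p-1}|z|^{p-2}$ and $y\ge(r-a)^+$. With $C\doteq2(n-1)a^p/(n-3+p)$, it follows that

$$\mathcal Lr^p\le C\mathcal L|z|^p-c\,r^p\big(r^{-2}+((r-a)^+)^2\big).$$

Define $\Phi_0\doteq r^p/(1+r^p)-C|z|^p$, with value $1$ for $z=0$. The function $s/(1+s)$ is concave with derivative in $]0,1]$, and $\mathcal L|z|^p\ge0$. Hence

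$$\mathcal L\Phi_0\le-c\,\frac{r^p}{(1+r^p)^2}\big(r^{-2}+((r-a)^+)^2\big)\le-c_2$$

for some $c_2>0$. The last inequality holds because the middle expression is negative and continuous, and tends to $-\infty$ as $r\to0$ and as $r\to\infty$.

Take $\Phi\doteq(\Phi_0+C)/c_2$. The last assertion follows from $\Phi_0(z,h)\le\Phi_0(0,h)-C|z|^p$ and $p<1$. $\square$

*Proof of Theorem 5.1.* **1.** Let $T\doteq C_0+3$ and $A\doteq C_0+2$. Choose $C_1$ such that $A\,\mathcal L^{(u,v)}|x|^4\le C_1|x|^2$ for $|x|\le1$, all $t$ and all controls. For $x\in\operatorname{Int}\Omega$ with $|x|\le1$, set

$$w(t,x)\doteq\begin{cases}(1-A|x|^4)^+,&t<2,\\(T-t-\Phi(x)-A|x|^4)^+,&t\ge2,\end{cases}$$

and put $w=0$ elsewhere. This function vanishes near $|x|=1$ and at $t=T$. It is upper semicontinuous, since $T-2-\Phi\ge1$.

Let a smooth function $\varphi$ touch $w$ from above. We check that $\varphi_t+\mathcal L^{(u,v)}\varphi+L\ge0$ at the contact point, for every control.

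If $w=0$ there, then $\varphi$ has a local minimum and the inequality follows from $L\ge0$. If $w>0$ and $t<2$, it follows from the choice of $C_1$. If $w>0$ and $t\ge2$, then $z\ne0$ by Lemma 5.2. In that case $\varphi_t\ge-1$ and $\mathcal L^{(u,v)}\varphi\ge1-L$.

Thus $w$ is a subsolution, and $V^\circ\ge w$ by Proposition 4.4.

**2.** Let $t\le1/2$ and $x\in\operatorname{Int}\Omega$ with $|x|\le1/2$. The control $(0,-x/|x|)$ brings the state to the origin along a segment in $\Omega$ by time $1$. Afterwards the control $(0,0)$ keeps it there. Hence $V(t,x)\le C_1|x|^3$, and for small $|x|$,

$$V_\infty(t,x)\le V(t,x)<\tfrac12<w(t,x)\le V^\circ(t,x).\tag{5.3}$$

**3.** By Proposition 4.3, $V_\infty$ is a solution. A second one is given by Perron's method [9, Sect. 4]. Let $\bar w$ be the supremum of all subsolutions, extended to $\partial\Omega$ by its lower limit. By Proposition 4.4 and (4.1),

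$$0\le w\le\bar w\le K\sqrt{T-t}.$$

Thus both envelopes of $\bar w$ satisfy the terminal condition, and its upper envelope is a subsolution.

Suppose that the lower envelope violated the supersolution inequality at a point of $]0,T[\,\times\Omega$, for a test function $\varphi$ touching strictly from below. Replacing $\bar w$ near that point by $\max\{\bar w,\varphi+\delta\}$, with $\delta>0$ small, would give a subsolution exceeding $\bar w$ at some interior point. This is impossible. Hence $\bar w$ is a solution, and by (5.3) it differs from $V_\infty$. $\square$

*Remark 5.1.* Convexity cannot be omitted either. Restrict $u$ in (5.1) to $\{0,1\}$. Then $\rho u\le\rho j^2$, so the drift $\rho u$ can be absorbed in the first term of (5.2), and the term $\rho y/r$ disappears. The proof of Theorem 5.1 then works for every $\rho>0$, including the values for which **(A4)** holds.
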